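# Maximal Coding Rate Reduction in Every Dimension: Exact Optimal Representations and Sharp Thresholds for Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximizers of the coding rate reduction (MCR²) are known to place different classes in orthogonal subspaces when the class ranks are restricted in advance to fit into the feature space. We determine what happens without this restriction. For $k$ classes of equal size, we find all global maximizers in every dimension $d$ and at every precision $\epsilon$. They are orthogonal for all $d\ge k$ and all $\epsilon$ if and only if $k\le17$. When orthogonality fails, the $d\bmod k$ leftover dimensions carry a tight frame shared by an explicit number of classes. For classes of arbitrary sizes, each holding at least a fraction $1/\kappa$ of the samples, we find all maximizers once $d\ge\kappa\lceil\kappa/(1+2\log\kappa)\rceil$. They are orthogonal and exactly isotropic, for every precision and all rank bounds. This threshold is asymptotically sharp, including its constant.

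## 1 Context and Motivation

Consider $m$ samples divided into $k\ge2$ classes of sizes $m_1,\dots,m_k$. Let $Z_j\in\mathbb R^{d\times m_j}$ hold the features of class $j$, and let $Z=[Z_1,\dots,Z_k]$. Building on the lossy coding length of [MDHW07], Yu, Chan, You, Song and Ma [YCY+20] measure the quality of $Z$ at precision $\epsilon>0$ by the *coding rate reduction*

$$\Delta R(Z)=\frac12\log\det\Big(I+\frac{d}{m\epsilon^2}ZZ^\top\Big)-\sum_{j=1}^k\frac{m_j}{2m}\log\det\Big(I+\frac{d}{m_j\epsilon^2}Z_jZ_j^\top\Big).$$

The basic question is which representations solve

$$\max_Z\ \Delta R(Z)\quad\text{s.t.}\quad\|Z_j\|_F^2=m_j,\quad\operatorname{rank}Z_j\le d_j\quad(j=1,\dots,k).\tag{1}$$

Here the $d_j$ are integers with $1\le d_j\le\min\{d,m_j\}$. Taking $d_j=\min\{d,m_j\}$ removes the rank constraints, which are not imposed in training. We call $Z$ *orthogonal* if $Z_i^\top Z_j=0$ for all $i\ne j$.

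**Optimal representations under rank bounds.** The main theorem of [YCY+20], which also appears in [CYY+22, BPWM26], assumes

$$d\ge\sum_jd_j\qquad\text{and}\qquad\epsilon^4<\min_j\frac{m_j}{m}\frac{d^2}{d_j^2}.\tag{2}$$

It asserts that maximizers are orthogonal, that $Z_j$ has rank $d_j$, and that its $d_j-1$ largest singular values agree. The first assumption lets one rotate the classes of any feasible $Z$ into orthogonal position. The theorem therefore does not address classes that compete for dimensions.

**Local maximizers via regularization.** Wang et al. [WLP+24] replace the constraints by a penalty on $\|Z\|_F^2$. For a range of penalties, they prove that all local maximizers are orthogonal, with equal nonzero singular values in each class. Error bounds near these maximizers are given in [WCLJ26]. The transfer to (1) in [WLP+24, Proposition 1] requires equal classes, either $m<d$ or $k\mid d$, and a precision exponentially small in $m$. We work with (1) directly and find that its maximizers can have a different geometry.

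**Optimal frames with prescribed norms.** The first term of $\Delta R$ is the sum capacity of a CDMA channel. For vectors of given lengths, it is maximized by making the long vectors orthogonal to all others and arranging the rest in a tight frame [VA99]; see also [CFK+06]. This maximization is equivalent to a bandwidth allocation problem [YC12]. We borrow that equivalence. It does not solve (1), because the lengths are variables here and the second term of $\Delta R$ makes their optimization nonconcave.

**This work: Exact maximizers when classes compete for dimensions.** We establish three results.

1. *Arbitrary classes:* We replace (2) by a condition on $d$ that involves neither the rank bounds nor the precision, and we determine all maximizers under it.
2. *Equal classes:* We solve (1) for every $d$, $k$ and $\epsilon$ and every common rank bound.
3. *Sharp thresholds:* We locate the failure of orthogonality exactly in the number of classes, and asymptotically in the dimension and the precision.

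## 2 Technical Approach and Method

### 2.1 Measure of the Dimension Used by a Class

Put $p_j=m_j/m$ and $S_j=\frac d{m\epsilon^2}Z_jZ_j^\top$. The feasible $S_j$ are exactly the positive semidefinite matrices of rank at most $d_j$ and trace $t_j=p_jd/\epsilon^2$. With $S=\sum_jS_j$,

$$2\Delta R=\log\det(I+S)-\sum_jp_j\log\det(I+S_j/p_j).\tag{3}$$

To a unit eigenvector $u$ of $S_j$ with eigenvalue $y>0$ we attach the *share* $\theta=y\,u^\top S^+u$, where $S^+$ is the pseudoinverse. This is the usual leverage score. Shares lie in $(0,1]$ and add up to the rank of $S$, so they divide the available dimension among the classes.

### 2.2 Principle of Dimension Allocation

We show that (1) is equivalent to a scalar problem in the eigenvalues and their shares. For a class with parameters $(p,t)=(p_j,t_j)$, define

$$\varphi(y)=\log(1+y),\quad c(y)=p\log(1+y/p),\quad f=\varphi-c,\quad\nu(y)=\varphi(y)-\frac y{1+y},$$

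$$g(r)=r\,f(t/r),\qquad\delta(r)=g(r+1)-g(r)-\nu\Big(\frac t{r+1}\Big).\tag{4}$$

Logarithms are natural, and we add a subscript $j$ when the class matters.

A class spread evenly over $r$ directions of its own contributes $g(r)$ to (3). The number $\delta(r)$ compares the value of its whole $(r+1)$-th direction with the marginal value of the last fraction of that direction. We prove that a maximizer can use fractional shares only if some class has no direction of its own or has $\delta>0$.

### 2.3 Properties of the Optimal Representations

Formal statements and proofs are in the appendices.

**Theorem 2.1 (Informal Statement).** *Let $\kappa=m/\min_jm_j$.*

- *Orthogonal and isotropic: If $d\ge\sum_jd_j$ or $d\ge\kappa\lceil\kappa/(1+2\log\kappa)\rceil$, then for every $\epsilon$ the maximizers of (1) are orthogonal. All nonzero singular values of a class are equal, and a greedy rule gives the ranks.*
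- *Complete solution for equal classes: Let $d=qk+\rho$ with $0\le\rho<k$, and let the rank bounds be equal. A maximizer either has the form above, or gives each class $q$ directions of its own and places a tight frame of $N>\rho$ vectors, from distinct classes, in the remaining $\rho$ dimensions. The number $N$ and all singular values are explicit.*
- *Sharp thresholds: For equal classes without rank constraints and with $m>d$, all maximizers are orthogonal for all $d\ge k$ and all $\epsilon$ exactly when $k\le17$. For large $k$, the dimension from which they are always orthogonal is $(1+o(1))k^2/(2\log k)$.*

**Comparison to the original theorem.** The first item covers the setting (2), needs no precision assumption, and removes the exceptional singular value. It also corrects the rank assertion of [YCY+20].

Take two equal classes with $d=4$, $d_1=d_2=2$ and $\epsilon=1$, so that (2) holds. Then $g(1)=\log(3/\sqrt5)>\log(4/3)=g(2)$, so every maximizer has ranks $(1,1)$. The discrepancy comes from the sign of the multipliers of the nonnegativity constraints in [YCY+20, Lemma A.7]. We do not use that lemma, although our second-order comparison of two eigenvalues follows an idea in its proof.

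**Relation to other normalizations.** By Lemma A.1, each feasible $Z_j$ can be multiplied on the right by an orthogonal matrix so that its columns have unit norm. This leaves $S_j$ unchanged, so our results also hold for features on the unit sphere. The penalized problem behaves differently: its local maximizers in [WLP+24] are always orthogonal.

## 3 Instantiations of the Main Results

The following examples have equal classes, no rank constraints, and $m>d$.

**Ten classes.** The supervised experiments of [YCY+20] use $k=10$, $d=128$ and $\epsilon^2=0.5$. Theorem A.8 applies, and $g(13)>g(12)$. Every maximizer is therefore orthogonal, with eight classes of rank 13 and two of rank 12. This agrees with the class dimensions observed there.

**One hundred classes.** Keep $d$ and $\epsilon$, and take $k=100$. Then $q=1$, $\rho=28$ and $\delta(1)\approx0.074>1/114$. By Theorem A.9, no maximizer is orthogonal, even though $d>k$.

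**The first failure.** Take $k=18$, $d=35$ and $\epsilon^2=35/216$. The best orthogonal representation has $2\Delta R=17g(2)+g(1)\approx59.566$. Instead, give each class one direction of its own and one vector of an equal-norm tight frame in the other 17 dimensions, scaled so that $S=\epsilon^{-2}I$. This gives $2\Delta R\approx59.572$.

## 4 Conclusion and Future Work

MCR² separates classes into orthogonal subspaces without help from rank constraints once the dimension is about $\kappa^2/(2\log\kappa)$. Below that size it can prefer to share dimensions, and for equal classes we have described exactly when and how.

For unequal classes below the threshold, Lemma A.5 reduces (1) exactly to a scalar problem, but we have not solved that problem in closed form. Soft memberships and joint optimization over the partition are also outside the scope of this work.

## References

- [Bal89] K. Ball. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 1989.
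- [BPWM26] S. Buchanan, D. Pai, P. Wang, Y. Ma. *Principles and Practice of Deep Representation Learning: or a Mathematical Theory of Memory*. arXiv:2606.06624.
- [CFK+06] P. Casazza, M. Fickus, J. Kovačević, M. Leon, J. Tremain. A physical interpretation of tight frames. *Harmonic Analysis and Applications*, 2006.
- [CYY+22] K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright, Y. Ma. ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR*, 2022.
- [Hor54] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76, 1954.
- [LYZ04] E. Lutwak, D. Yang, G. Zhang. Volume inequalities for subspaces of $L_p$. *J. Differential Geom.* 68, 2004.
- [MDHW07] Y. Ma, H. Derksen, W. Hong, J. Wright. Segmentation of multivariate mixed data via lossy data coding and compression. *IEEE TPAMI* 29, 2007.
- [VA99] P. Viswanath, V. Anantharam. Optimal sequences and sum capacity of synchronous CDMA systems. *IEEE Trans. Inform. Theory* 45, 1999.
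- [WCLJ26] P. Wang, P. Chen, H. Liu, R. Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072.
- [WLP+24] P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma. A global geometric analysis of maximal coding rate reduction. *ICML*, 2024. arXiv:2406.01909.
- [YC12] Y. H. Yun, J. H. Cho. Sum-rate optimal multi-code CDMA systems: An equivalence result. arXiv:1211.6491.
- [YCY+20] Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. arXiv:2006.08558.

## Appendix A. Maximizers of the Rate Reduction Function

Section A.1 collects scalar estimates. Section A.2 reduces (1) to an allocation problem, and Section A.3 bounds the contribution of one class. The main results are stated in Section A.4 and proved in Section A.5, except for the threshold of 17 classes, which is proved in Appendix B.

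**Notations.** We use (4) with $0<p<1$ and $t>0$. When an integer $r\ge1$ is fixed, we write $z=t/(r+1)$ and $\sigma=z/(1+z)$. The orthogonal projection onto $W$ is $\Pi_W$. The function $\nu$ is strictly increasing with $\nu(0)=0$, and concavity of $\varphi$ gives

$$\varphi(s)\le\nu(a)+\varphi'(a)s\qquad(a,s\ge0).\tag{5}$$

### A.1 Preliminaries

**Lemma A.1 ([Hor54]).** *Any vector majorized by the eigenvalues of a real symmetric matrix is the diagonal of an orthogonally similar matrix. In particular, if numbers $\theta_i\in[0,1]$ add up to an integer $n\ge1$, there are $v_i\in\mathbb R^n$ with $\|v_i\|^2=\theta_i$ and $\sum_iv_iv_i^\top=I$.*

**Lemma A.2.**

1. *If $0<a<b$ and $f'(a)=f'(b)$, then $f''(a)+f''(b)>0$.*
2. *A nonnegative increment $g(r+1)-g(r)$ is strictly smaller than every earlier increment.*

*Proof.* The function

$$f'(y)=\frac{(1-p)y}{(1+y)(p+y)}$$

is invariant under $y\mapsto p/y$. Its derivative is positive below $\sqrt p$ and negative above. In (1), therefore, $ab=p$ and $f''(a)>0$. Differentiating the invariance gives $f''(b)=-(a/b)f''(a)$, which proves (1).

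For real $w>0$ we have $g'(w)=\psi(t/w)$, where $\psi(y)=f(y)-yf'(y)$. Here $\psi(0)=0$, $\psi'(y)=-yf''(y)$ and $\psi(\infty)=\infty$. So $g'$ is positive and strictly decreasing on some interval $(0,w_0)$, and negative beyond it. If the increment at $r$ is nonnegative, then $r<w_0$. That increment is below $g'(r)$, and all earlier ones are above $g'(r)$. ∎

To study $\delta$, put $h_t(w)=w\varphi(t/w)$. Then $g=h_t-p\,h_{t/p}$, and

$$h_t'(w)=\nu(t/w),\qquad0<-h_t''(w)=\frac{t^2}{w(w+t)^2}<\frac1w.\tag{6}$$

Hence $\delta(r)=A(r)-pB(r)$, where

$$A(r)=\int_0^1\xi\,|h_t''(r+\xi)|\,d\xi=\sigma-r\log(1+\sigma/r),\qquad B(r)=h_{t/p}(r+1)-h_{t/p}(r).$$

These formulas give

$$\frac{\sigma^2}{2r}-\frac1{3r^2}\le A(r)\le\frac{\sigma^2}{2r},\qquad\nu(z/p)\le B(r)\le\varphi(z/p).\tag{7}$$

**Lemma A.3.** *Suppose that $\delta(r)>0$. Then:*

1. $rp\max\{1+2\log(1/p),\ 2\nu(z/p)\}<1$.
2. $B(r)>1.3$.
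3. *If $r\ge2$, then $\delta(r-1)>p/(4r)$.*

*Proof.* Put $a=z/p$. By (7), $2rp\,\nu(a)<\sigma^2<1$. For any $y$, writing $\tau=y/(1+y)$, we have $\nu(y)=-\log(1-\tau)-\tau\ge\tau^2/2$. Thus

$$\nu(a)=\nu(z)+\int_p^1\frac{z^2\,d\xi}{\xi(\xi+z)^2}\ge\sigma^2\Big(\frac12+\log\frac1p\Big),$$

and (1) follows.

Next,

$$\frac{a^2}{(1+a)^2}\le2\nu(a)<\frac{\sigma^2}p=\frac{pa^2}{(1+pa)^2}\le\frac a4.$$

This gives $pa^2>1$, hence $a>1$, and it gives $\nu(a)<a/8$. The function $\nu$ is concave on $[1,\infty)$, with $\nu(1)>1/8$ and $\nu(8)>1.3$. So $a>8$ and $B(r)\ge\nu(a)>1.3$.

For (3), formula (6) gives $|h_t''(w-1)|\ge(1+1/r)|h_t''(w)|$ on $[r,r+1]$. Thus $A(r-1)\ge(1+1/r)A(r)$. Also,

$$B(r-1)-B(r)\le\int_{-1}^1\frac{1-|\xi|}{r+\xi}\,d\xi\le\frac1r\int_0^1\frac{2(1-\xi)}{1-\xi^2/4}\,d\xi=\frac{2\log(27/16)}r<\frac{1.05}r.$$

Therefore $\delta(r-1)\ge(1+1/r)\delta(r)+\frac pr(B(r)-1.05)>p/(4r)$. ∎

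### A.2 Matching Lower and Upper Bounds for the Coding Rate

The next lemma is a form of the equivalence in [VA99, YC12]. The determinant inequality in its second part is Ball's [Bal89]; see also [LYZ04]. We include a proof because we need the equality case.

**Lemma A.4.** *Let $y_1,\dots,y_\ell>0$.*

1. *Given unit vectors $u_i\in\mathbb R^d$, put $S=\sum_iy_iu_iu_i^\top$ and $\theta_i=y_iu_i^\top S^+u_i$. Then $0<\theta_i\le1$, $\sum_i\theta_i\le d$, and*
$$\log\det(I+S)\le\sum_i\theta_i\varphi(y_i/\theta_i).\tag{8}$$
*If equality holds, then $Su_i=(y_i/\theta_i)u_i$ for all $i$, and each $u_i$ with $\theta_i=1$ is orthogonal to all the others.*
2. *Given any $\theta_i\in(0,1]$ with $\sum_i\theta_i\le d$, there are unit vectors $u_i\in\mathbb R^d$ with*
$$\log\det\Big(I+\sum_iy_iu_iu_i^\top\Big)\ge\sum_i\theta_i\varphi(y_i/\theta_i).$$

*Proof.* (1) Work in the range of $S$ and put $v_i=\sqrt{y_i}\,S^{-1/2}u_i$. Then

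$$\sum_iv_iv_i^\top=I,\qquad\|v_i\|^2=\theta_i,\qquad v_i^\top Sv_i=y_i.$$

In particular, $\sum_i\theta_i=\operatorname{rank}S$ and $\theta_i=\theta_i^2+\sum_{l\ne i}\langle v_i,v_l\rangle^2$.

Jensen's inequality in an eigenbasis of $S$ gives $v_i^\top\varphi(S)v_i\le\theta_i\varphi(y_i/\theta_i)$. Summing yields (8). Equality forces each $v_i$ to be an eigenvector of $S$, hence parallel to $u_i$. The remaining claims follow from the identities above.

(2) We have $\partial_\theta[\theta\varphi(y/\theta)]=\nu(y/\theta)>0$. So we may increase the $\theta_i$ until their sum is an integer $n\le d$. Take $v_i\in\mathbb R^n\subseteq\mathbb R^d$ from Lemma A.1, and put $u_i=v_i/\sqrt{\theta_i}$. By the Cauchy–Binet formula,

$$\det\Big(I+\sum_iy_iu_iu_i^\top\Big)=\sum_{|J|=n}w_J\prod_{i\in J}(1+y_i/\theta_i),\qquad w_J=\det\big((v_i)_{i\in J}\big)^2.$$

The same formula gives $\sum_Jw_J=1$ and $\sum_{J\ni i}w_J=1-\det(I-v_iv_i^\top)=\theta_i$. Concavity of the logarithm finishes the proof. ∎

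An *allocation* assigns to each class $j$ at most $d_j$ *pieces*, each with a *mass* $y>0$ and a *share* $\theta\in(0,1]$. The masses of class $j$ add up to $t_j$, and all shares together add up to at most $d$. The *value* of the allocation is

$$\sum_j\ \sum_{\text{pieces of class }j}\big[\theta\varphi(y/\theta)-c_j(y)\big].$$

A piece is *private* if $\theta=1$ and *shared* otherwise. Its *level* is $y/\theta$. Every feasible $Z$ yields an allocation: take spectral decompositions of the $S_j$, with the shares from Lemma A.4(1).

**Lemma A.5.** *The largest value of an allocation equals $\max2\Delta R$. The allocation of a maximizer of (1) is optimal and attains equality in (8).*

*In an optimal allocation, the private pieces of each class have equal masses. If there is a shared piece, then:*

- *the shares add up to $d$;*
- *all shared pieces have one level $s\le\epsilon^{-2}$, and all private masses are at least $s$;*
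- *each class has at most one shared piece.*

*Proof.* A maximizer of (1) exists by compactness. By (3) and (8), $2\Delta R(Z)$ is at most the value of the allocation of $Z$.

Conversely, given an allocation, take the vectors from Lemma A.4(2) and let $S_j$ be the sum of $yuu^\top$ over the pieces of class $j$. These matrices are feasible. Sylvester's determinant identity and Hadamard's inequality give $p_j\log\det(I+S_j/p_j)\le\sum c_j(y)$. So $2\Delta R$ is at least the value of the allocation. This proves the first two assertions.

Now take an optimal allocation. Suppose a class has private masses $a<b$. Moving mass between them shows that $f'(a)=f'(b)$ and $f''(a)+f''(b)\le0$, contrary to Lemma A.2(1).

The derivative of the value with respect to a share is $\nu$ of the level of that piece. A shared piece can receive unused dimension, or share from any other piece. So no dimension is unused, and every shared piece has the smallest level $s$. The total mass $d/\epsilon^2$ is then at least $sd$.

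Finally, consider the following *transfer* between two shared pieces: move share $\eta$ and mass $s\eta$ from one to the other. It is feasible for small $\eta$ of either sign and preserves the sum of their terms $\theta\varphi(y/\theta)$. If both pieces belong to one class, the value is strictly convex in $\eta$, because $c$ is strictly concave. This contradicts optimality. ∎

For an optimal allocation, let $r_j$ be the number of private pieces of class $j$. Let $y_j$ and $\theta_j$ be the mass and share of its shared piece, both zero if it has none. We call the class *sharing* if $\theta_j>0$. If some class is sharing, then

$$n:=\sum_j\theta_j=d-\sum_jr_j\tag{9}$$

is a positive integer, and more than $n$ classes are sharing.

### A.3 Bounds on the Contribution of One Class

Fix a class and an integer $r\ge1$. For $0\le y\le z$, put $x=(t-y)/r$, so that $x\ge y$. Define

$$H(y)=rf(x)-c(y),\qquad P(y)=-H'(y)=f'(x)+c'(y),\qquad Q(y)=\int_0^1P(\xi y)\,d\xi.$$

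With $r$ equal private pieces and one further piece of mass $y$ and share $\theta$, the class contributes

$$U(\theta,y)=H(y)+\theta\varphi(y/\theta),\qquad\text{with }U(0,0)=g(r).$$

For $0<\theta\le1$ and $0\le s\le z/\theta$, define the gain per unit of share and its maximum:

$$K(\theta,s)=\frac{U(\theta,\theta s)-g(r)}\theta=\varphi(s)-sQ(\theta s),\qquad\Gamma(\theta)=\max_{0\le s\le z/\theta}K(\theta,s)\ge0.\tag{10}$$

In an optimal allocation, a sharing class with $r\ge1$ private pieces has $y<s\le x$. Hence $0<y<z$, and varying $y$ gives

$$P(y)=\varphi'(s).\tag{11}$$

**Lemma A.6.**

1. *The functions $P$ and $Q$ are positive and strictly convex on $[0,z]$. Moreover, $Q'(0)<0$, $P(z)=\varphi'(z)$, and $\delta(r)=z(P(z)-Q(z))=z^2Q'(z)$.*
2. *If $0\le a<b\le z$ and $P(a)=P(b)$, then $P'(a)+P'(b)<0$.*

*Proof.* (1) Positivity is clear. Since $c'''$ is positive and decreasing and $y\le x$,

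$$P''(y)=\varphi'''(x)/r^2+c'''(y)-c'''(x)/r^2>0.$$

Strict convexity passes to $Q$. Also $2Q'(0)=P'(0)=-f''(t/r)/r-1/p<1-1/p<0$. The identities follow from $x=z$ at $y=z$, from $H(y)=g(r)-yQ(y)$, and from $g(r+1)=H(z)+\varphi(z)$.

(2) Write

$$P(y)=\frac r{r+t-y}-\frac{rp}{rp+t-y}+\frac p{p+y},$$

and put

$$\alpha=\frac1{(r+t-a)(r+t-b)},\quad\beta=\frac1{(rp+t-a)(rp+t-b)},\quad\gamma=\frac1{(p+a)(p+b)}.$$

The equation $P(a)=P(b)$ says that $r\alpha=rp\beta+p\gamma$. Subtracting twice this zero difference quotient from $P'(a)+P'(b)$ gives

$$P'(a)+P'(b)=(b-a)^2(r\alpha^2-rp\beta^2-p\gamma^2)=(b-a)^2\big[rp\beta(\alpha-\beta)+p\gamma(\alpha-\gamma)\big].$$

Since $p<1$ and $z\le t/2$, we have $\alpha<\beta$ and $\alpha<\gamma$. ∎

If $\delta(r)>0$, Lemma A.6 shows that $Q$ has a unique minimizer $y_0\in(0,z)$, and that $Q(y_0)<\varphi'(z)$. In this case we define

$$s_0=\frac1{Q(y_0)}-1>z,\qquad\theta_0=\frac{y_0}{s_0}\in(0,1).\tag{12}$$

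**Lemma A.7.**

1. *If $0\le\theta'<\theta\le1$ and $0<\theta s\le z$, then $U(\theta,\theta s)-U(\theta',\theta's)<(\theta-\theta')\nu(t/r)$.*
2. *If $y=\theta s\in(0,z)$ satisfies (11) and $s\le z$, then $H''(y)>0$ and $K(\theta,s)<\nu(z)$.*
3. *If $\delta(r)\le0$, then $K(\theta,s)<\Gamma(1)$ whenever $\theta<1$ and $s>0$.*

*If $\delta(r)>0$, the following also hold.*

4. *We have $U(\theta,y)\le g(r+1)-(1-\theta)\nu(z)$, and $\Gamma(1)=g(r+1)-g(r)>\nu(z)$.*
5. *On $(0,\theta_0]$ the function $\Gamma$ is nondecreasing, and strictly increasing where positive. On $[\theta_0,1]$ it is strictly decreasing.*
6. *If $\theta<1$ and $\Gamma(\theta)>0$, the maximizing $s$ in (10) is unique, and $y=\theta s$ is the largest root in $(0,z)$ of the cubic equation*
$$(1-p)\,x(\theta+y)(p+y)=(\theta-p)\,y(1+x)(p+x),\qquad x=(t-y)/r.\tag{13}$$

*Proof.* (1) For $y>0$ we have $P(y)=\varphi'(x)+c'(y)-c'(x)>\varphi'(t/r)$. By (5), $\frac d{d\theta}U(\theta,\theta s)=\varphi(s)-sP(\theta s)<\nu(t/r)$. Now integrate.

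(2) Here $P(y)\ge P(z)$. Strict convexity gives $P'(y)<0$ and $Q(y)>P(y)=\varphi'(s)$. Hence $H''(y)>0$ and $K(\theta,s)<\nu(s)\le\nu(z)$.

(3) Now $Q$ is strictly decreasing and $Q(z)\ge\varphi'(z)$. If $s\le z$, then $K(\theta,s)<K(1,s)$. If $s>z$, then

$$K(\theta,s)\le\varphi(s)-sQ(z)<\varphi(z)-zQ(z)=K(1,z).$$

(4) Put $M(y)=H(y)+\varphi'(z)y$. Its derivative $P(z)-P(y)$ is concave and vanishes at $z$. So $M'$ can change sign only from negative to positive. Since $M(z)-M(0)=\delta(r)>0$, we get $M\le M(z)=g(r+1)-\nu(z)$. By (5), $U(\theta,y)\le M(y)+\theta\nu(z)$, which is the stated bound. It is attained at $(1,z)$, which gives $\Gamma(1)$.

(5) Let $\theta<\theta'\le\theta_0$ and $0<s\le z/\theta$. If $\theta's\le y_0$, then $K(\theta,s)<K(\theta',s)$. Otherwise $s'=y_0/\theta'$ satisfies $s_0\le s'<s$. Since $Q(y_0)=\varphi'(s_0)$,

$$K(\theta,s)\le\varphi(s)-sQ(y_0)<\varphi(s')-s'Q(y_0)=K(\theta',s').$$

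Next let $\theta_0\le\theta'<\theta$. If $\theta's\ge y_0$, then again $K(\theta,s)<K(\theta',s)$. Otherwise $s<s'\le s_0$, and the same display holds.

In both situations, $\Gamma(\theta')>\Gamma(\theta)$ whenever $\Gamma(\theta)>0$. Since $\Gamma\ge0$ and $\Gamma(1)>0$, this proves (5).

(6) We have

$$\partial_yU=\frac{(\theta-p)y}{(\theta+y)(p+y)}-f'(x),$$

so $\Gamma(\theta)>0$ forces $\theta>p$. Then $\partial_yU$ has the sign of $-E$, where

$$E(y)=\frac{(\theta+y)(p+y)}{(\theta-p)y}-\frac1{f'(x)},\qquad E''(y)=\frac{2\theta p}{(\theta-p)y^3}-\frac{2p}{(1-p)r^2x^3}>0.$$

We have $E(0+)=\infty$. Also $E(z)>0$, because $\partial_yU(\theta,z)=\varphi'(z/\theta)-\varphi'(z)<0$. As $U(\theta,\cdot)$ exceeds $U(\theta,0)$ somewhere, $E$ has exactly two zeros in $(0,z)$, and $U$ is maximal at the larger one. The equation $E=0$ is (13). ∎

### A.4 Main Results: Exact Maximizers and Sharp Thresholds

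**Theorem A.8 (Arbitrary classes).** *Let $\kappa=m/\min_jm_j$. Suppose that $d\ge\sum_jd_j$, or that*

$$\lfloor d/\kappa\rfloor\cdot\max\{1+2\log\kappa,\ 2\nu(\epsilon^{-2})\}\ge\kappa.\tag{14}$$

*Then $Z$ solves (1) if and only if all of the following hold:*

- *(Discriminative) $Z_i^\top Z_j=0$ for all $i\ne j$.*
- *(Isotropic) With $r_j=\operatorname{rank}Z_j$, all nonzero singular values of $Z_j$ equal $\sqrt{m_j/r_j}$.*
- *(Optimal ranks) The integer vector $(r_j)$ maximizes $\sum_jg_j(r_j)$ subject to $1\le r_j\le d_j$ and $\sum_jr_j\le d$.*

By Lemma A.2(2), optimal ranks can be found greedily. Start from $r_j=1$ and repeatedly take the largest feasible increment, as long as it is positive.

For the next theorem, let $m_j=m/k$ and $d_j=\bar d$ for all $j$, so that $p=1/k$ and $t=d/(k\epsilon^2)$. Write $d=qk+\rho$ with $0\le\rho<k$. When $q\ge1$, the symbols $z$, $\Gamma$ and $\theta_0$ refer to $r=q$.

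Suppose $q,\rho\ge1$ and $\delta(q)>0$. Let $N$ be an integer with $\rho\le N\le k$ and $\Gamma(\rho/N)>0$. If $N=\rho$, put $y=z$. Otherwise let $y$ be the largest root in $(0,z)$ of (13) with $\theta=\rho/N$. We call $Z$ an *$N$-configuration* if there are

- an orthogonal decomposition $\mathbb R^d=W\oplus W_1\oplus\dots\oplus W_k$ with $\dim W=\rho$ and $\dim W_j=q$, and
- a set $J$ of $N$ classes and unit vectors $u_j\in W$ with $\sum_{j\in J}u_ju_j^\top=\frac N\rho\Pi_W$,

such that

$$S_j=\frac{t-y}q\,\Pi_{W_j}+y\,u_ju_j^\top\quad(j\in J),\qquad S_j=\frac tq\,\Pi_{W_j}\quad(j\notin J).$$

Such vectors exist by Lemma A.1. An $N$-configuration is orthogonal exactly when $N=\rho$.

**Theorem A.9 (Equal classes).** *In this setting, the following holds for every $\epsilon>0$.*

1. *If $d<k$, the maximizers are exactly the $Z$ with $S_j=t\,u_ju_j^\top$, where the $u_j$ are unit vectors with $\sum_ju_ju_j^\top=\frac kdI$.*
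2. *If $d\ge k$, and $\rho=0$ or $\bar d\le q$ or $\delta(q)\le0$, the maximizers are exactly those described in Theorem A.8.*
3. *In all other cases, the maximizers are exactly the $N$-configurations for which $N$ maximizes $\Gamma(\rho/N)$ over $\rho\le N\le k$. Each such $N$ satisfies*
$$\max2\Delta R=k\,g(q)+\rho\,\Gamma(\rho/N),\qquad N\in\big\{\min(k,\lfloor\rho/\theta_0\rfloor),\ \min(k,\lceil\rho/\theta_0\rceil)\big\}.$$
*All maximizers are orthogonal if and only if $\Gamma\big(\frac\rho{\rho+1}\big)<\Gamma(1)$. None is orthogonal if*
$$\delta(q)\ge\frac1{2(q\rho+q+\rho)}.\tag{15}$$

Now assume $d\ge k$ and $\bar d>q$. The latter holds, for example, if $m>d$ and there are no rank constraints. Call the triple $(k,d,\epsilon)$ *orthogonal* if all maximizers are orthogonal. By Theorem A.9, this does not depend on $m$ or $\bar d$.

**Theorem A.10 (Sharp thresholds).**

1. *(Classes) The triple $(k,d,\epsilon)$ is orthogonal for all $d\ge k$ and all $\epsilon>0$ if and only if $k\le17$.*
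2. *(Dimension) Let $d^*(k)\ge k$ be the least integer such that $(k,d,\epsilon)$ is orthogonal for all $d\ge d^*(k)$ and all $\epsilon>0$. As $k\to\infty$,*
$$d^*(k)=(1+o(1))\frac{k^2}{2\log k}.$$
3. *(Precision) Fix $q\ge1$, and let $d=qk+\rho$ with $\rho<k$ and $\rho\to\infty$. Let $\epsilon_*$ be the infimum of the $\epsilon$ for which $(k,d,\epsilon)$ is not orthogonal. Then*
$$\log(1/\epsilon_*^2)=\big(1-q\log(1+1/q)+o(1)\big)\,k.$$

### A.5 Proof of Main Results

We first compare an optimal allocation with one in which the shares have been rounded.

**Lemma A.11.** *Suppose an optimal allocation has shared pieces of level $s$. Then some sharing class $j$ satisfies $t_j<(r_j+1)s$, together with either $r_j=0$ or $\delta_j(r_j)>0$.*

*Proof.* A sharing class with $r_j=0$ has $t_j=\theta_js<s$, as required. So assume that every class in the set $J$ of sharing classes has $r_j\ge1$. Define $K_j$ and $\Gamma_j$ with $r=r_j$.

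With $n$ as in (9), pick the $n$ classes of $J$ with the largest $\Gamma_j(1)$. Replace the shared piece of each by a piece of share 1 whose mass attains $\Gamma_j(1)$, omitting the piece if that mass is zero. Remove the shared pieces of the other classes. In each class, spread the remaining mass equally over the original $r_j$ private pieces.

The result is an allocation. Since $0<\theta_j<1$ and $\sum_J\theta_j=n$, the classes of $J$ now contribute at least $\sum_J[g_j(r_j)+\theta_j\Gamma_j(1)]$. Before the change, they contributed $\sum_J[g_j(r_j)+\theta_jK_j(\theta_j,s)]$.

By optimality, some $j\in J$ has $K_j(\theta_j,s)\ge\Gamma_j(1)$. Lemma A.7(3) gives $\delta_j(r_j)>0$. Parts (4) and (2) of that lemma then give $s>t_j/(r_j+1)$. ∎

**Proof of Theorem A.8.** Suppose the allocation of a maximizer has a shared piece. Then $d=\sum_j(r_j+\theta_j)<\sum_jd_j$, so (14) must hold. In particular, $\lfloor d/\kappa\rfloor\ge1$.

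Take $j$ from Lemma A.11. Since $s\le\epsilon^{-2}$,

$$r_j+1>t_j/s\ge p_jd\ge d/\kappa.$$

Thus $r_j\ge\lfloor d/\kappa\rfloor\ge1$, and so $\delta_j(r_j)>0$. We apply the two bounds of Lemma A.3(1).

First, $r_j+1\le d_j\le d$ gives $z/p_j\ge\epsilon^{-2}$. Hence $\lfloor d/\kappa\rfloor\cdot2\nu(\epsilon^{-2})<\kappa$.

Second, the function $p(1+2\log(1/p))$ is concave and equals 1 at $p=1$. Its value at $p_j\in[1/\kappa,1]$ is therefore at least $\min\{1,(1+2\log\kappa)/\kappa\}$. That value is less than $1/r_j\le1$, so $\lfloor d/\kappa\rfloor(1+2\log\kappa)<\kappa$.

These two inequalities contradict (14). So all pieces are private. By Lemmas A.4(1) and A.5, the maximizer is orthogonal and isotropic. Such a representation has $2\Delta R=\sum_jg_j(r_j)$, and one exists for every feasible rank vector. This proves both directions. ∎

**Proof of Theorem A.9.** We have $\log\det(I+S)\le d\varphi(\epsilon^{-2})$, with equality exactly when $S=\epsilon^{-2}I$. We also have $\log\det(I+kS_j)\ge\log(1+kt)$, with equality exactly when $S_j$ has rank one. For $d<k$, Lemma A.1 shows that all these equalities can hold together. This proves (1).

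Let $d\ge k$. In Steps 1 and 2 we consider an optimal allocation with shared pieces of level $s$.

*Step 1: Every class has $q$ private pieces.* Let $r$ be the number of private pieces of the class given by Lemma A.11. For each $j$ we have $r_js\le t<(r+1)s$, so $r_j\le r$. If $r=0$, then $d=n<k$, which is excluded. Hence

$$r\ge1,\qquad\delta(r)>0,\qquad r+1\le\bar d,\qquad s\le t/r.$$

Every $r_j$ is positive, since $r_j=0$ would give $t=\theta_js<s$.

A sharing class with $r_j<r$ has $s\le t/(r_j+1)$. By Lemma A.7(2), its function $H_j$ satisfies $H_j''(y_j)>0$. There is at most one such class. Indeed, apply the transfer from Lemma A.5 to the shared pieces of two classes $i$ and $j$, adjusting their private masses to keep each total equal to $t$. The second derivative of the value is $s^2(H_i''(y_i)+H_j''(y_j))$. So any two sharing classes satisfy

$$H_i''(y_i)+H_j''(y_j)\le0.\tag{16}$$

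Suppose some class has $r_j<r$, and choose it to be sharing if possible. All other sharing classes then have $r$ private pieces, and their shares add up to $n-\theta_j\ge1-\theta_j$.

Withdraw a total share of $1-\theta_j$ from those classes at fixed level $s$, returning the freed mass to their private pieces. By Lemma A.7(1), the loss is less than $(1-\theta_j)\nu(t/r)$.

Use the withdrawn share to give class $j$ exactly $r_j+1$ equal private pieces. Repeated use of Lemma A.3(3) gives $\delta(r_j)>0$. So by Lemma A.7(4), the gain is at least

$$(1-\theta_j)\,\nu\big(t/(r_j+1)\big)\ge(1-\theta_j)\,\nu(t/r).$$

This contradicts optimality, so $r_j=r$ for all $j$. Now $d=kr+n$ with $1\le n<k$, which gives $r=q$ and $n=\rho$.

In particular, shared pieces require $\rho\ge1$, $\bar d>q$ and $\delta(q)>0$. In case (2) there are therefore none, and the last paragraph of the proof of Theorem A.8 applies. From now on we are in case (3).

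*Step 2: All shared pieces are equal.* All sharing classes now have the same function $P$, and they satisfy (11). Two different masses would contradict (16), by Lemma A.6(2). So if $N$ classes are sharing, each shared piece has share $\rho/N$. The value of the allocation is $kg(q)+\rho K(\rho/N,s)$.

*Step 3: Identification of the maximizers.* A maximizer without shared pieces is orthogonal and isotropic, with value $\sum_jg(r_j)$. Since $g(q+1)>g(q)$, Lemma A.2(2) shows that the increments of $g$ up to index $q$ are positive and strictly decreasing, and that all later ones are smaller. The best ranks are therefore $q+1$ for $\rho$ classes and $q$ for the rest. This is a $\rho$-configuration, with value $kg(q)+\rho\Gamma(1)$.

Together with Step 2, this gives

$$\max2\Delta R\le kg(q)+\rho\max_{\rho\le N\le k}\Gamma(\rho/N).$$

By (3) and Lemma A.7(4) and (6), every $N$-configuration has value $kg(q)+\rho\Gamma(\rho/N)$. So equality holds, and the listed configurations are maximizers.

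Conversely, a maximizer with shared pieces must have an optimal $N$ and an optimal $s$. Its mass $y$ is then given by Lemma A.7(6). By Lemma A.4(1), its private eigenvectors span orthogonal spaces $W_j$ of dimension $q$. Its shared eigenvectors $u_j$ lie in the remaining space $W$ and satisfy $Su_j=su_j$. Thus $y\sum_Ju_ju_j^\top$ is $s$ times the projection onto their span. Its trace is $Ny=\rho s$, so this span is $W$. The maximizer is therefore an $N$-configuration.

*Step 4: The criteria.* The formula for $N$ follows from Lemma A.7(5). Put $\theta=\rho/(\rho+1)$. If $\Gamma(\theta)\ge\Gamma(1)$, then some $N>\rho$ is optimal. If $\Gamma(\theta)<\Gamma(1)$, then $\theta<\theta_0$, so $\Gamma(\rho/N)\le\Gamma(\theta)<\Gamma(1)$ for all $N>\rho$.

For (15), take $s=t/(q+\theta)$ and $y=\theta s$, so that $x=s$. Concavity of $c$ and (6) give

$$U(\theta,\theta s)\ge h_t(q+\theta)-(q+1)c(z)>g(q+1)-(1-\theta)\nu(z)-\frac{(1-\theta)^2}{2(q+\theta)}.$$

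Consequently,

$$\theta\big(\Gamma(\theta)-\Gamma(1)\big)>(1-\theta)\Big[\delta(q)-\frac1{2(q\rho+q+\rho)}\Big].$$

Under (15), the choice $N=\rho$ is not optimal. ∎

**Proof of Theorem A.10(2) and (3).** Theorem A.8 gives $d^*(k)\le k\lceil k/(1+2\log k)\rceil$.

For the lower bound, fix $0<\eta<1$. Take $q=\lfloor(1-\eta)k/(2\log k)\rfloor$ and $\rho=k-1$, and choose $\epsilon$ so that $z=\log k$. By (7),

$$\delta(q)\ge\frac{1+o(1)}{2q}-\frac{\log(1+k\log k)}k=\frac{\eta+o(1)}{2q}.$$

For large $k$ this exceeds $1/(2qk)$, so (15) holds and $d^*(k)>qk$. Letting $\eta\to0$ proves (2).

For (3), put $a_q=1-q\log(1+1/q)$ and fix $0<\eta<a_q$. We have $A(q)<a_q$, and $A(q)\to a_q$ as $z\to\infty$. Also,

$$\tfrac12\epsilon^{-2}\le z\le\epsilon^{-2},\qquad\log(kz)-1\le B(q)\le\log(1+kz).$$

For large $k$, every $\epsilon$ with $\log(1/\epsilon^2)\ge(a_q+\eta)k$ therefore has $\delta(q)<0$, so the triple is orthogonal. If instead $\log(1/\epsilon^2)=(a_q-\eta)k$, then $\delta(q)\to\eta$. Since $\rho\to\infty$, condition (15) eventually holds. ∎

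## Appendix B. The Threshold of Seventeen Classes

We prove Theorem A.10(1). For $r=1$ and $z=t/2$, write $k\delta(1)=\Psi_k(z)$, where

$$\Psi_k(z)=k\mathcal A(z)-b(kz),\qquad\mathcal A(z)=\sigma-\log(1+\sigma),\qquad b(a)=\log\frac{(1+a)^2}{1+2a}.$$

The function $\mathcal A$ is increasing, and $\mathcal A(3)>0.19$. Treat $k$ as a real variable. Since $ab'(a)=2a^2/((1+a)(1+2a))<1$,

$$\partial_k\Psi_k(z)>\mathcal A(z)-1/k.\tag{17}$$

We use three explicit values:

$$\begin{aligned}
\Psi_{17}(3)&=17\big(\tfrac34-\log\tfrac74\big)-\log\tfrac{2704}{103}<-0.03,\\
\Psi_{17}(6)&=17\big(\tfrac67-\log\tfrac{13}7\big)-\log\tfrac{10609}{205}<0.1014,\\
\Psi_{18}(6)&=18\big(\tfrac67-\log\tfrac{13}7\big)-\log\tfrac{11881}{217}>0.28.
\end{aligned}$$

**At least eighteen classes.** Take $d=2k-1$, and choose $\epsilon$ so that $z=6$. By (17), $k\delta(1)\ge\Psi_{18}(6)>0.28>k/(4k-2)$. So (15) holds, and no maximizer is orthogonal.

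**A uniform bound for seventeen classes.** We claim that

$$\Psi_{17}(z)<0.105\quad\text{for all }z>0,\qquad\Psi_{17}(z)<0\quad\text{for }0<z\le3.\tag{18}$$

Differentiation gives

$$\Psi_{17}'(z)=\frac{17z\,C(z)}{(1+2z)(1+z)^2(1+17z)(1+34z)},\qquad C(z)=-68z^3+408z^2-85z-33.$$

We have $C(0)=-33$, $C(5.5)=528$ and $C(6)=-543$. So $C$ has one negative root, one root in $(0,5.5)$, and one root $z_*\in(5.5,6)$. Thus $\Psi_{17}$ decreases from $\Psi_{17}(0)=0$, then increases until $z_*$, and decreases afterwards. With $\Psi_{17}(3)<0$, this proves the second claim.

On $[5.5,6]$ the cubic is decreasing, so $|C|\le543$, and the denominator exceeds $9\cdot10^6$. Hence $|\Psi_{17}'|<0.0062$ there, and $\Psi_{17}(z_*)<0.1014+0.0031<0.105$.

**At most sixteen classes.** Suppose $k\le16$ and $\Psi_k(z)>0$. Lemma A.3(2) gives $\mathcal A(z)>1/k$. By (17), $\Psi_{16}(z)>0$ and

$$\Psi_{17}(z)>\mathcal A(z)-1/16>0.$$

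By (18), $z>3$. Then $\Psi_{17}(z)>0.19-1/16>0.105$, contrary to (18).

Hence $\delta(1)\le0$. By Lemma A.3(3), $\delta(q)\le0$ for all $q\ge1$, and Theorem A.9(2) applies.

**Exactly seventeen classes.** If $\delta(q)>0$ for some $q\ge2$, Lemma A.3(3) gives $\delta(2)>0$ and then $17\delta(1)>1/8$. This contradicts (18). It remains to treat $q=1$ with $\delta:=\delta(1)>0$, in which case $z>3$.

Put $\theta=16/17$ and $\eta=1/17$. It suffices to show that $\Gamma(\theta)<\Gamma(1)$. Indeed, Lemma A.7(5) then gives $\Gamma(\rho/(\rho+1))<\Gamma(1)$ for all $1\le\rho\le16$.

With $M$ as in the proof of Lemma A.7(4),

$$g(1)+\theta\Gamma(1)-U(\theta,y)=L_1(y)+L_2(y)-\eta\delta,$$

where

$$L_1(y)=M(z)-M(y)\ge0,\qquad L_2(y)=\theta\nu(z)+\varphi'(z)y-\theta\varphi(y/\theta)\ge0.$$

We must show that $L_1+L_2>\eta\delta$ on $[0,z]$. By (18), $\eta\delta<0.105\,\eta^2$.

The function $L_1$ vanishes with its derivative at $z$, and $L_2$ does so at $\theta z$. On $[\theta z,z]$, convexity of $P$ and $z>3$ give

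$$z^2L_1''\ge z^2P'(\theta z)>\Big(\frac{51}{71}\Big)^2-\frac{17}{18^2}-\frac{17}{16^2}>0.397,$$

$$z^2L_2''\ge\frac{\theta z^2}{(\theta+z)^2}>\frac{16}{17}\Big(\frac{51}{67}\Big)^2>0.545.$$

On this interval, therefore,

$$L_1+L_2\ge\frac{0.397(z-y)^2+0.545(y-\theta z)^2}{2z^2}\ge\frac{0.397\cdot0.545}{2\cdot0.942}\,\eta^2>0.114\,\eta^2>\eta\delta.$$

On $[0,\theta z]$, the sign pattern of $M'$ shows that $L_1$ is smallest at an endpoint. So

$$L_1(y)\ge\min\{L_1(0),L_1(\theta z)\}\ge\min\{\delta,\ 0.198\,\eta^2\}>\eta\delta.$$

Thus $\Gamma(\theta)<\Gamma(1)$, and all maximizers are orthogonal. ∎
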